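# Asymptotic Bias of Contrastive Estimators for Discrete Energy-Based Models: Overlapping Neighborhoods and the Half-Energy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators for discrete energy-based models avoid the partition function by comparing each data case with a neighborhood of other configurations. The generalized estimator of Marlin and de Freitas allows arbitrary neighborhoods, but little is known about what it estimates when they overlap. In this paper, we classify the members of this family whose estimating equations are unbiased. We then determine the bias when the neighborhood is a Hamming ball. For bounded-degree Boltzmann machines on $D$ variables, at any temperature, a ball of radius $o(D)$ recovers half of the true energy, whichever standard transfer function is used. With the log transfer function, radius $D/2$ recovers all of it, and no smaller fraction of $D$ does so in general. At an intermediate radius $\rho D$, weak interactions of order $k$ are divided by $1+(1-2\rho)^k$.

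## 1 Introduction

Discrete energy-based models, such as Markov random fields and Boltzmann machines [Ackley et al., 1985], specify probabilities only up to a partition function. This is a sum over exponentially many configurations, so maximum likelihood estimation is usually out of reach.

A common remedy is to normalize each data case over a small neighborhood. Pseudolikelihood [Besag, 1975], composite likelihood [Lindsay, 1988], ratio matching [Hyvärinen, 2007], generalized score matching [Lyu, 2009] and contrastive estimation [Smith and Eisner, 2005] all work this way. Marlin and de Freitas [2011] place them in one family, indexed by neighborhoods and transfer functions. They give the asymptotic covariance of every member around its large-sample limit $\theta^\infty$.

For pseudolikelihood and ratio matching this limit is the true parameter $\theta^*$, and later analyses have concentrated on efficiency [Koehler et al., 2023]. Contrastive estimation is different. It typically centers a single neighborhood on each data case, so different neighborhoods overlap without coinciding. What is $\theta^\infty$ then?

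Existing theory describes how to keep $\theta^\infty=\theta^*$. Vickrey et al. [2010] prove consistency for contrastive objectives built from a fixed weighted collection of sets. Dawid et al. [2012] characterize proper local scoring rules by functions on the cliques of a graph, and their conditions show that overlap can destroy propriety. Kanamori and Takenouchi [2017] construct proper scores for general neighborhoods by also using neighbors of neighbors. The closest idea to ours comes from Monte Carlo. Zanella [2020] observes that a chain which moves within a small neighborhood in proportion to a density has roughly the square of that density as its stationary law. We know of no previous result on the size of the resulting error in a high-dimensional parametric model, or on how large the neighborhood must be to remove it.

Our goal in this paper is to determine what these estimators estimate. We first show that the only unbiased members of the family are combinations of composite likelihood terms and balanced comparisons between pairs. With log transfer functions, every other member is inconsistent for almost every fully connected Markov random field. We then study the Hamming ball of radius $\rho D$ and establish the shrinkage rule

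$$\theta_S^\infty\approx\frac{\theta_S^*}{1+\tau^{|S|}},\qquad \tau=\max(1-2\rho,0), \tag{1.1}$$

for the interaction among a set $S$ of variables. As $D\to\infty$, the rule is exact in mean square at every temperature if $\rho\to0$ or $\rho\ge1/2$. In between, it holds to first order in the interaction strength. The bias at large radius turns out to be controlled by the maximum size of an error-correcting code.

## 2 Discrete Energy-Based Models

We consider log-linear models on a finite set $\mathcal X$:

$$P_\theta(x)=\frac{Q_\theta(x)}{\mathcal Z_\theta},\qquad Q_\theta(x)=\exp(-E_\theta(x)),\qquad E_\theta(x)=-\theta^TT(x). \tag{2.2}$$

We write $Q_\theta(A)=\sum_{x\in A}Q_\theta(x)$. The data are always independent draws from $P_*=P_{\theta^*}$, so any bias is due to the estimator. We use three models.

- **Saturated model:** Every value $q_x=Q_\theta(x)>0$ is a free parameter.

- **Binary MRF:** Here $\mathcal X=\{0,1\}^D$ and $T(x)=(x_ix_j)_{i\le j}$. This is the fully connected pairwise model.

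- **Bounded-degree Boltzmann machine:** Here $\mathcal X=\{-1,1\}^D$ and
$$E_\theta(x)=-\sum_{S\in\mathcal S}\theta_Sx_S,\qquad x_S=\prod_{i\in S}x_i. \tag{2.3}$$
Each $S\in\mathcal S$ is a nonempty set of at most $\kappa$ variables, and each variable lies in at most $\kappa$ sets. The parameter space is $\Theta=[-B,B]^{\mathcal S}$, and $\theta^*\in\Theta$. The constants $\kappa$ and $B$ are arbitrary, so critical and low-temperature Ising models and spin glasses are included.

For the last model, let $V_i$ consist of $i$ and all variables that share a set with it, so that $|V_i|\le\kappa^2$. Joining $i$ to the other elements of $V_i$ defines the interaction graph. Flipping one variable changes $Q_\theta$ by a factor of at most $\Lambda=e^{2\kappa B}$. In particular, every pattern on a bounded number of variables has probability bounded away from zero.

For $u\in\mathbb R^{\mathcal S}$, define the local field $h_i^u(x)=\sum_{S\ni i}u_Sx_{S\setminus\{i\}}$ and put $\bar u_i=(\sum_{S\ni i}u_S^2)^{1/2}$. The field depends only on the variables in $V_i\setminus\{i\}$, and its mean square under the uniform distribution is $\bar u_i^2$. Hence

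$$\max_x|h_i^u(x)|\ge\bar u_i,\qquad \sum_i\bar u_i^2\ge\|u\|_2^2. \tag{2.4}$$

## 3 The Generalized Estimator

In this section, we recall the estimator of Marlin and de Freitas [2011] and determine when it can be consistent.

### 3.1 Definition of the Estimator

The estimator has $C$ components. Component $c$ consists of neighborhoods $\mathcal N_c(x)\ni x$ and a transfer function $g_c$, which we take to be smooth on $(0,1)$. Define

$$R_\theta(x,A)=\frac{Q_\theta(x)}{Q_\theta(A)},\qquad m_\theta(x)=\frac1C\sum_{c=1}^Cg_c\big(R_\theta(x,\mathcal N_c(x))\big),\qquad F(\theta)=\mathbb E_{P_*}[m_\theta(x)]. \tag{3.5}$$

The estimate $\hat\theta^N$ maximizes the average of $m_\theta$ over $N$ data cases. Since $\mathcal X$ is finite, this average and its gradient converge almost surely to $F$ and $\nabla F$, uniformly on compact sets. If the parameter space is compact and $F$ has a unique maximizer $\theta^\infty$, then $\hat\theta^N\to\theta^\infty$. If $\theta^*$ is an interior point and $\nabla F(\theta^*)\ne0$, the estimator is inconsistent.

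### 3.2 Consistency for All Models

In the saturated model, write $m_x(q)$ for $m_\theta(x)$, $q_A$ for $Q_\theta(A)$ and $\partial_y$ for $\partial/\partial q_y$. We call $m$ *unbiased* if

$$\sum_xq_x\,\partial_ym_x(q)=0\quad\text{for all } y \text{ and all positive } q. \tag{3.6}$$

This is equivalent to $\nabla F(\theta^*)=0$ for every model and every $\theta^*$.

**Theorem 3.1.** *A generalized estimator is unbiased if and only if it can be written as*

$$m_x(q)=b_x+\sum_{A\ni x,\ |A|\ge3}a_A\log\frac{q_x}{q_A}+\sum_{y\ne x}\gamma_{xy}\Big(\frac{q_x}{q_x+q_y}\Big),$$

*where $b_x$ and $a_A$ are constants and the smooth functions $\gamma_{xy}$ satisfy*

$$R\,\gamma_{xy}'(R)=(1-R)\,\gamma_{yx}'(1-R),\qquad 0<R<1. \tag{3.7}$$

*Proof:* The logarithmic terms for a set $A$ contribute $a_Aq_A\,\partial_y\sum_{x\in A}q_x/q_A=0$ to Equation 3.6. The two terms for a pair cancel by Equation 3.7. This proves sufficiency.

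For necessity, differentiate Equation 3.6 in $q_z$. This gives $\partial_ym_z=-\sum_xq_x\partial_y\partial_zm_x$, and hence the symmetry relation of Dawid et al. [2012]:

$$\partial_ym_x=\partial_xm_y. \tag{3.8}$$

Collect terms to write $m_x(q)=\sum_{A\ni x}\phi_{x,A}(q_A/q_x)$. Let $A$ be a largest set that occurs, and suppose $|A|=n+1\ge3$. For distinct $x,y\in A$, differentiate Equation 3.8 once in each $q_z$ with $z\in A\setminus\{x,y\}$. Only sets containing $A$ survive, and $A$ is the only such set. Multiplying by $q_A^n$ gives

$$s^n\phi_{x,A}^{(n)}(s)=t^n\phi_{y,A}^{(n)}(t),\qquad s=q_A/q_x,\quad t=q_A/q_y.$$

Because $A$ has a third element, this holds for all $s,t>1$ with $1/s+1/t<1$. Any two values of $s$ are compatible with a common $t$. Both sides therefore equal a constant that depends only on $A$. Integrating,

$$\phi_{x,A}(s)=-a_A\log s+\pi_x(s),$$

where $\pi_x$ is a polynomial of degree less than $n$.

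Each monomial of $\pi_x(q_A/q_x)$ omits at least one of the $n$ variables $q_z/q_x$, $z\in A\setminus\{x\}$. Thus

$$\sum_{A':\,x\in A'\subseteq A}(-1)^{|A\setminus A'|}\pi_x(q_{A'}/q_x)=0,$$

and the polynomial part can be moved to proper subsets of $A$. The logarithmic part is unbiased, so we may subtract it. This removes $A$ and introduces only smaller sets. We repeat until only pairs and singletons remain. Singletons give constants, and for pairs Equation 3.8 is exactly Equation 3.7. $\square$

The theorem is an analogue, for sums over arbitrary overlapping sets, of the uniqueness of the log score [Bernardo, 1979]. Biases from different components cannot cancel to produce a new kind of unbiased estimator.

### 3.3 Consistency for Markov Random Fields

An estimator that fails Equation 3.6 might still be consistent for a model with few parameters. For log transfer functions, we show that pairwise models already rule this out. Let $\ell(x,A)$ be the number of components with $\mathcal N_c(x)=A$.

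**Theorem 3.2.** *Let $g_c=\log$ for all $c$. If, for every $A$, the count $\ell(x,A)$ is the same for all $x\in A$, then $\theta^*$ maximizes $F$ in every model. Otherwise the estimator is inconsistent for the binary MRF at Lebesgue-almost every $\theta^*$.*

*Proof:* In the first case $F$ is a composite likelihood, and $F(\theta^*)-F(\theta)$ is a nonnegative combination of conditional Kullback–Leibler divergences [Lindsay, 1988; Vickrey et al., 2010].

For the second case we use the following property of the binary MRF:

$$T(x)+T(y)=T(x')+T(y')\quad\Longrightarrow\quad\{x,y\}=\{x',y'\}. \tag{3.9}$$

Indeed, $xx^T+yy^T$ has diagonal $x+y$. It therefore determines $(x-y)(x-y)^T$, and hence $x-y$ up to sign.

Put $z_e=\exp(\theta_e)$, and define

$$Z_A=\sum_{x\in A}z^{T(x)},\qquad Y_A=\sum_{x\in A}\ell(x,A)z^{T(x)}.$$

We work in the ring of real Laurent polynomials in $z$. It has unique factorization, and its units are the nonzero multiples of monomials.

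We claim that $Z_A$ is irreducible when $|A|\ge2$. The difference between the largest and smallest degree in a variable is additive under multiplication, and for $Z_A$ it is at most one. Up to units, two factors of $Z_A$ thus involve disjoint variables. If each had at least two terms, $Z_A$ would have four distinct exponents forming a parallelogram, contrary to Equation 3.9.

Distinct sets of size at least two also give primes that do not differ by a unit. Otherwise $T(A')$ would be a nonzero translate of $T(A)$, again contrary to Equation 3.9.

At $\theta=\theta^*$ we have

$$C\mathcal Z_\theta\frac{\partial F}{\partial\theta_e}=\sum_A\Big(z_e\frac{\partial Y_A}{\partial z_e}-\frac{Y_A}{Z_A}\,z_e\frac{\partial Z_A}{\partial z_e}\Big).$$

The right side is rational in $z$. If $\nabla F(\theta^*)=0$ on a set of positive measure, it vanishes identically for every $e$. Fix $A$ with $|A|\ge2$. Clearing denominators shows that $Z_A$ divides $Y_A\,z_e\,\partial Z_A/\partial z_e$, so it divides $Y_A$ or $z_e\,\partial Z_A/\partial z_e$.

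Both polynomials have their exponents in $T(A)$. Comparing extreme degrees in each variable, any such polynomial divisible by $Z_A$ is a scalar multiple of $Z_A$. Choose $e$ such that $T_e$ is not constant on $A$. Then $z_e\,\partial Z_A/\partial z_e$ is not a scalar multiple of $Z_A$, so $Y_A$ is. This says that $\ell(x,A)$ is constant on $A$. $\square$

## 4 Applications

We now apply these results to particular estimators and prepare the analysis of the biased ones.

### 4.1 Likelihood and Single-Flip Estimators

Maximum likelihood and composite likelihood use only logarithmic terms. Pseudolikelihood, ratio matching and generalized score matching compare pairs that differ in one variable. Their transfer functions, signed for maximization, are

$$\log R,\qquad -(1-R)^2,\qquad \frac{2R}{1-R}-\Big(\frac{1-R}{R}\Big)^2.$$

In each case $Rg'(R)$ is symmetric about $1/2$, so Equation 3.7 holds. Each function also satisfies, for some constant $M$,

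$$g'>0\ \text{ on }(0,1),\qquad |Rg''(R)|\le Mg'(R)\ \text{ on }(0,1/2]. \tag{4.10}$$

### 4.2 Contrastive Estimation

From now on there is one component, with $g'>0$. The neighborhoods have at least two elements and are symmetric: $y\in\mathcal N(x)$ if and only if $x\in\mathcal N(y)$. Contrastive estimation is the case $g=\log$. By Theorem 3.2, it is inconsistent for almost every binary MRF unless the neighborhoods partition $\mathcal X$.

For fixed $\theta$, write $R(x)=R_\theta(x,\mathcal N(x))$ and $\omega(x)=R(x)^2g'(R(x))$. Define a distribution on pairs by

$$\mu(x,y)\propto P_*(x)\,\frac{Q_\theta(y)}{Q_\theta(x)}\,\omega(x),\qquad y\in\mathcal N(x). \tag{4.11}$$

Under $\mu$, the law of $x$ is proportional to $P_*(x)R(x)g'(R(x))$, and $y$ is drawn from $P_\theta$ restricted to $\mathcal N(x)$. Differentiating Equation 3.5 gives, up to a positive scalar,

$$\nabla F(\theta)\propto\mathbb E_\mu[T(x)-T(y)]. \tag{4.12}$$

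**Proposition 4.1.** *In the saturated model with a connected neighborhood graph, $\nabla F(\theta)=0$ if and only if $Q_\theta\propto\sqrt{P_*\,\omega}$.*

*Proof:* The gradient vanishes exactly when the two marginals of $\mu$ agree. With $a=P_*\omega/Q_\theta^2$, this says that $\sum_{y\in\mathcal N(x)}Q_\theta(y)(a(x)-a(y))=0$ for every $x$. A maximum of $a$ then spreads to all of its neighbors, so the condition holds if and only if $a$ is constant. $\square$

For $g=\log$ the condition is $P_*(x)\propto Q_\theta(x)Q_\theta(\mathcal N(x))$. This matrix scaling equation [Sinkhorn and Knopp, 1967] is familiar from choice models [Kumar et al., 2015] and underlies the observation of Zanella [2020]. For $g=-1/R$ we have $\omega=1$, and the criterion is minimum probability flow [Sohl-Dickstein et al., 2011] evaluated at $2\theta$. In general, the proposition suggests that the energy is halved whenever $\omega$ varies slowly. It does not settle the parametric case, because its solution need not lie in the model.

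### 4.3 Hamming Balls

For the rest of the paper, the model is a bounded-degree Boltzmann machine and $\mathcal N(x)$ is the Hamming ball of radius $r$ around $x$, where $1\le r\le D$. We put $\rho=r/D$ and $\Delta=\{i:x_i\ne y_i\}$.

The letter $K$ denotes a positive constant that may change from line to line. It depends only on $\kappa$, $B$ and, where they appear, the constants $M$, $p$ and $\rho_0>0$. The same applies to the constants in $O(\cdot)$ and in the phrase "$D$ is large".

**Lemma 4.2.** *Fix $x$ and $\theta\in\Theta$, and draw $y$ from $P_\theta$ restricted to $\mathcal N(x)$. Let $U$ be a set of variables and $i\notin U$.*

*(a) If $\rho\le1/2$ and $|U|\le r$, then $\Pr(i\in\Delta\mid U\subseteq\Delta)\le2\Lambda^2\rho$.*

*(b) If $|U|\le r/2$, then $\Pr(i\in\Delta\mid U\subseteq\Delta)\ge\rho/(4\Lambda^2)$.*

*Proof:* Let $p_1$ and $p_0$ be the probabilities that $\Delta\supseteq U$ with $i\in\Delta$ and with $i\notin\Delta$. Exchanging an element of $\Delta$ for one outside it changes the probability by a factor of at most $\Lambda^2$.

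For (a), the element $i$ can be exchanged in at least $D/2$ ways, and each resulting set arises at most $r$ times. Hence $(D/2)p_1\le\Lambda^2rp_0$.

For (b), take $\Delta\supseteq U$ with $i\notin\Delta$. If $|\Delta|<r$, add $i$. If $|\Delta|=r$, exchange $i$ for any of the at least $r/2$ elements of $\Delta\setminus U$; each resulting set arises at most $D$ times. Hence $p_0\le(\Lambda+2\Lambda^2/\rho)p_1$. $\square$

When $g=\log$, we have $-u^T\nabla^2F(\theta)u=\mathbb E_\mu[\operatorname{Var}(E_u(y)\mid x)]$. This is positive for $u\neq0$, so $F$ has a unique maximizer $\theta^\infty$ on $\Theta$. For radii proportional to $D$, the curvature is bounded below at every temperature.

**Lemma 4.3.** *Let $g=\log$ and $\rho\ge\rho_0$, and let $D$ be large. For every $\theta\in\Theta$,*

$$\|\theta^\infty-\theta\|_2^2\le K\big(F(\theta^\infty)-F(\theta)\big).$$

*Proof:* By Taylor's theorem at $\theta^\infty$, it suffices to show that $\mathbb E_\mu[\operatorname{Var}(E_u(y)\mid x)]\ge\|u\|_2^2/K$ throughout $\Theta$.

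Repeatedly choose a remaining variable $i$ with largest $\bar u_i$, and delete the at most $\kappa^4$ variables $j$ for which $V_j$ meets $V_i$. For $D>\kappa^4$, at least two variables are chosen. Group them in pairs, dropping the last if their number is odd. The paired variables have disjoint sets $V_i$, and their values $\bar u_i^2$ sum to at least $\|u\|_2^2/(2\kappa^4)$.

Condition on $x$, on $y$ outside the pairs, and on the number of elements of $\Delta$ in each pair. Further conditioning can only lower the expected variance. The size of $\Delta$ is now fixed, the pairs are independent, and $E_u(y)$ is a constant plus a sum over pairs. A pair $\{i,j\}$ with exactly one element in $\Delta$ has two states, $(y_i,y_j)=\pm(-x_i,x_j)$, each of probability at least $1/(1+\Lambda^2)$. Its contribution to the variance is at least

$$\big(x_ih_i^u(y)-x_jh_j^u(y)\big)^2/K.$$

Every pattern of $(x,y)$ on $V=V_i\cup V_j$ has probability at least $1/K$. Indeed, this holds for $x$ alone, Lemma 4.2(b) gives $\Pr(V\subseteq\Delta\mid x)\ge1/K$, and removing elements of $V$ from $\Delta$ costs a factor of at most $\Lambda$ each.

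By Equation 2.4, choose a pattern with $|h_i^u(y)|\ge\bar u_i$ and $|h_j^u(y)|\ge\bar u_j$. Choose $x_i$ and $x_j$ so that $x_ih_i^u(y)\ge0\ge x_jh_j^u(y)$, and put $(y_i,y_j)=(-x_i,x_j)$. This pattern shows that the expected contribution of the pair is at least $(\bar u_i^2+\bar u_j^2)/K$. Summing over pairs completes the proof. $\square$

## 5 Asymptotic Bias Results

We now establish Equation 1.1 in three regimes. The first two need no assumption of correlation decay or rapid mixing.

### 5.1 Small Radius

Our first main result is the half-energy law. As in the analysis of pseudolikelihood by Chatterjee [2007], we avoid temperature restrictions by conditioning on all but one variable.

**Theorem 5.1.** *Let $g$ satisfy Equation 4.10. Every local maximizer $\theta$ of $F$ on $\Theta$ satisfies*

$$\|\theta-\theta^*/2\|_2\le K\rho\sqrt D.$$

*If every ball of radius $n\ge1$ in the interaction graph contains at most $p\,n^p$ variables, as on a lattice, then also*

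$$\max_S|\theta_S-\theta^*_S/2|\le K\rho.$$

*Proof:* Put $u=\theta-\theta^*/2$. Since $|u_S|\le2B$ and $|\mathcal S|\le\kappa D$, we may assume that $\rho$ is smaller than a suitable constant. Then $R(x)\le1/2$, because $1/R(x)\ge1+D/\Lambda$ and $D\ge1/\rho$.

We first show that $\omega$ varies slowly. Let $x^\Delta$ be $x$ with the variables in $\Delta$ flipped, so that

$$\frac1{R(x)}=\sum_{|\Delta|\le r}\frac{Q_\theta(x^\Delta)}{Q_\theta(x)}.$$

A term with $\Delta\cap V_i=\emptyset$ does not depend on $x_i$. By Lemma 4.2(a), such terms make up a fraction $1-O(\rho)$ of the sum for either value of $x_i$. Flipping $x_i$ therefore changes $\log R(x)$ by $O(\rho)$. By Equation 4.10, the same holds for $\log\omega(x)$ and for $\log(R(x)g'(R(x)))$. The latter bound shows that every pattern of $x$ on $V_i$ has $\mu$-probability at least $1/K$.

Let $G_i$ be the event $\Delta\cap V_i=\{i\}$. Lemma 4.2 gives

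$$\rho/K\le\mu(G_i\mid x)\le K\rho. \tag{5.13}$$

Fix a set $\Delta$ for which $G_i$ holds, and fix all coordinates of $x$ except $x_i$. By Equation 4.11, the law of $x_i$ is proportional to

$$\exp\big(x_ih_i^{\theta^*}(x)-2x_ih_i^\theta(x)\big)\,\omega(x)=\exp\big(-2x_ih_i^u(x)\big)\,\omega(x).$$

Its mean is thus $-\tanh(2h_i^u(x))+O(\rho)$.

Next, $x_S-y_S=2x_S\sum_{i\in S}1_{G_i}$ unless $\Delta$ contains two elements of $\bigcup_{i\in S}V_i$. That event has probability $O(\rho^2)$ by Lemma 4.2(a). We obtain

$$\mathbb E_\mu[x_S-y_S]=-2\sum_{i\in S}\mathbb E_\mu\big[1_{G_i}\,x_{S\setminus\{i\}}\tanh(2h_i^u(x))\big]+O(\rho^2). \tag{5.14}$$

Moving $\theta_S$ toward $\theta_S^*/2$ stays within $\Theta$. Local optimality and Equation 4.12 therefore give $u_S\,\mathbb E_\mu[x_S-y_S]\ge0$ for each $S$.

Take $\eta\in(0,1]$ and weights $\varphi_i\ge0$ with $|\varphi_j-\varphi_i|\le\eta\varphi_i$ for $j\in V_i$. Multiply Equation 5.14 by $u_S\max_{j\in S}\varphi_j$ and sum over $S$. In the terms indexed by $i$, replacing the maximum by $\varphi_i$ costs at most $K\eta\rho\,\varphi_i\bar u_i^2$. Hence

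$$\sum_i\varphi_i\,\mathbb E_\mu\big[1_{G_i}h_i^u\tanh(2h_i^u)\big]\le K\eta\rho\sum_i\varphi_i\bar u_i^2+K\rho^2\sum_i\varphi_i\bar u_i.$$

Since $|h_i^u|\le2\kappa B$, we have $h_i^u\tanh(2h_i^u)\ge(h_i^u)^2/K$. Equations 2.4 and 5.13 and the bound on pattern probabilities then show that the $i$th expectation is at least $\rho\bar u_i^2/K$. Fix $\eta$ small enough to absorb the first term on the right. The Cauchy–Schwarz inequality gives

$$\sum_i\varphi_i\bar u_i^2\le K\rho^2\sum_i\varphi_i.$$

Taking $\varphi_i=1$ proves the first claim. For the second, fix a variable $j$ and take $\varphi_i=(1+\eta)^{-\operatorname{dist}(i,j)}$, with $\varphi_i=0$ outside the component of $j$. The growth condition gives $\sum_i\varphi_i\le K$, so $\bar u_j\le K\rho$. $\square$

At radius one, the estimator evaluates the same configurations as pseudolikelihood. Placing them in one denominator instead of $D$ separate ones halves every parameter, and changing to another transfer function from Section 4.1 does not help. Doubling the estimate does: the remaining Euclidean bias is $O(r/\sqrt D)$.

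The result is not caused by the constraint $\theta\in\Theta$. If $r/\sqrt D$ is small, or $\rho$ is small on a lattice, the maximizer is interior. For $g=\log$ it is then the unconstrained maximizer, by concavity.

### 5.2 Large Radius

From here on, $g=\log$. Let $\alpha(D,r)$ be the largest size of a binary code of length $D$ whose words are at pairwise distance greater than $r$.

**Theorem 5.2.** *Let $\rho\ge\rho_0$ and let $D$ be large. Then*

$$\|\theta^\infty-\theta^*\|_2^2\le K\log\alpha(D,r)\le K(\tau D+\log D).$$

*If $\rho>1/2$, the squared error is also at most $K\log\big(2\rho/(2\rho-1)\big)$.*

*Proof:* We use the weighted Caro–Wei inequality [Sakai et al., 2003], whose proof is short. Give each $x$ an independent exponential clock of rate $Q_\theta(x)$. Select $x$ if its clock rings first within $\mathcal N(x)$, which has probability $R(x)$. Two selected configurations cannot be neighbors. Taking the expected number selected gives $\sum_xR(x)\le\alpha(D,r)$.

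Let $H$ denote entropy. For every $\theta$, Jensen's inequality gives

$$F(\theta)+H(P_*)=\mathbb E_{P_*}\Big[\log\frac{R(x)}{P_*(x)}\Big]\le\log\sum_xR(x)\le\log\alpha(D,r).$$

At $\theta=\theta^*$ we have $R(x)\ge P_*(x)$, so $F(\theta^*)+H(P_*)\ge0$. Lemma 4.3 now gives the first inequality.

The bound of Plotkin [1960] states that a code of minimum distance at least $d>D/2$ has at most $2d/(2d-D)$ words. With $d=r+1$, this gives the last claim, and it gives $\alpha(D,r)\le D+1$ when $2r\ge D$. When $2r<D$, splitting a code by its first $D-2r$ coordinates gives $\alpha(D,r)\le2^{D-2r}\alpha(2r,r)\le2^{\tau D}(D+1)$. $\square$

For $r\ge D/2$, the squared error summed over all parameters is thus $O(\log D)$. At small radius it is of order $D$ whenever $\|\theta^*\|_2^2$ is.

### 5.3 Intermediate Radius

Between the two regimes, we replace the ball by a soft penalty on distance. Given $\theta^0\in\Theta$ and $t\in[0,1)$, draw $x$ from $P_*$ and then $y$ from

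$$\nu_x(y)\propto Q_{\theta^0}(y)\prod_i(1+tx_iy_i). \tag{5.15}$$

Under this joint law, let $v_S=\mathbb E[x_S-y_S]$. Let $\delta=\mathbb E\big||\Delta|-r\big|$ if $t>0$, and $\delta=\mathbb E(|\Delta|-r)_+$ if $t=0$.

**Lemma 5.3.** *If $\rho\ge\rho_0$, $t\le1-\rho_0$ and $D$ is large, then $\|\theta^\infty-\theta^0\|_2\le K(\|v\|_2+\sqrt{1+\delta})$.*

*Proof:* Fix $x$ and $\theta\in\Theta$, and let $z_n$ be the sum of $Q_\theta(y)$ over $|\Delta|=n$. Counting single flips gives $(n+1)z_{n+1}\le\Lambda Dz_n$. With $L=\log(2\Lambda/\rho_0)$, it follows that

$$\sum_yQ_\theta(y)e^{-L(|\Delta|-r)_+}\le2Q_\theta(\mathcal N(x)).$$

Jensen's inequality then gives

$$\log Q_\theta(\mathcal N(x))\ge\mathbb E_{\nu_x}\big[\log Q_\theta(y)-L(|\Delta|-r)_+\big]+H(\nu_x)-\log2.$$

Put $\lambda=\log\frac{1+t}{1-t}\in[0,K]$, so that $\nu_x(y)\propto Q_{\theta^0}(y)e^{-\lambda|\Delta|}$. Then

$$\log Q_{\theta^0}(\mathcal N(x))\le\log\sum_yQ_{\theta^0}(y)e^{-\lambda(|\Delta|-r)}=\mathbb E_{\nu_x}\big[\log Q_{\theta^0}(y)-\lambda(|\Delta|-r)\big]+H(\nu_x).$$

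Subtracting and averaging over $x$ yields

$$F(\theta)-F(\theta^0)\le(\theta-\theta^0)^Tv+K(1+\delta).$$

Take $\theta=\theta^\infty$, apply Lemma 4.3 and solve the resulting quadratic inequality. $\square$

We also use two standard consequences of Dobrushin's condition [Föllmer, 1982; Georgii, 2011, Theorem 8.20 and Proposition 8.34]. For a positive distribution on $\{-1,1\}^D$, let $c_{ij}$ be the largest change in the conditional probability of $y_i=1$, given all other variables, caused by flipping $y_j$. Suppose that all row and column sums of $(c_{ij})$ are at most $1/2$, and let $\psi$ change by at most one under any single flip. Then $\operatorname{Var}\psi\le2D$. Moreover, reweighting the distribution by a positive function of one variable moves the mean of $\psi$ by at most two.

Define $\theta^{(t)}_S=\theta^*_S/(1+t^{|S|})$ and $\beta=\max_S|\theta_S^*|$.

**Theorem 5.4.** *There is $\beta_0>0$, depending only on $\kappa$ and $\rho_0$, such that if $\beta\le\beta_0$, $\rho\ge\rho_0$ and $D$ is large, then*

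$$\|\theta^\infty-\theta^{(\tau)}\|_2\le K\big(\beta\|\theta^*\|_2+D^{1/4}\big).$$

*Proof:* Use Equation 5.15 with $\theta^0=\theta^{(t)}$. On any set of at most $2\kappa$ variables, the law of $(x,y)$ has density $e^{O(\beta)}$ relative to $\prod_i(1+tx_iy_i)/4$. This follows by conditioning on the remaining variables, first for $x$ and then for $y$ given $x$. In particular,

$$\mathbb E|\Delta|/D=(1-t)/2+O(\beta).$$

If $\mathbb E|\Delta|\le r$ at $t=0$, choose $t=0$. Otherwise, for small $\beta_0$, continuity gives $t\in(0,1-\rho_0)$ with $\mathbb E|\Delta|=r$. In both cases $|t-\tau|\le K\beta$ and $\delta^2\le\operatorname{Var}|\Delta|$.

For small $\beta_0$, Dobrushin's condition holds for $P_*$ and for every $\nu_x$. Hence $\operatorname{Var}(|\Delta|\mid x)\le2D$, and $\mathbb E[|\Delta|\mid x]$ changes by at most three when one coordinate of $x$ is flipped. It follows that $\delta\le K\sqrt D$.

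It remains to bound $v$. Let $\beta_S$ be the sum of $|\theta^*_{S'}|$ over the sets $S'$ that meet $S$. Condition on $x$ and on $y$ outside $S$, and expand to first order around the product law $\prod_{i\in S}(1+tx_iy_i)/2$. The conditional mean of $y_S$ is

$$t^{|S|}x_S+\sum_{S'\cap S\ne\emptyset}\theta^{(t)}_{S'}\big(t^{|S\setminus S'|}-t^{|S|+|S\cap S'|}\big)x_{S\setminus S'}\,y_{S'\setminus S}+O(\beta_S^2).$$

For $S'\ne S$, the monomial $x_{S\setminus S'}y_{S'\setminus S}$ has mean $O(\beta)$ by the density bound above. Therefore

$$\mathbb E[y_S]=t^{|S|}\,\mathbb E[x_S]+(1-t^{2|S|})\theta_S^{(t)}+O(\beta\beta_S).$$

The same calculation with $t=0$ gives $\mathbb E[x_S]=\theta_S^*+O(\beta\beta_S)$. Since $(1-t^{2|S|})\theta_S^{(t)}=(1-t^{|S|})\theta_S^*$, the leading terms of $v_S$ cancel. Thus $|v_S|\le K\beta\beta_S$, and bounded degree gives $\|v\|_2\le K\beta\|\theta^*\|_2$.

Finally, $\|\theta^{(t)}-\theta^{(\tau)}\|_2\le K\beta\|\theta^*\|_2$. Lemma 5.3 completes the proof. $\square$

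At intermediate radii, interactions of different orders shrink by different factors. A single change of temperature can therefore no longer undo the bias in general.

### 5.4 Exactly Solvable Examples

We finish with models in which the limit can be computed for every interaction strength. They show that the constant $1/2$ and the rate in Theorem 5.1 are sharp.

**Theorem 5.5.** *Let $\mathcal S$ consist of $D/k$ disjoint blocks of size $k$, each with $\theta_S^*=w^*\in(0,B]$. For $t\in[0,1)$, define $w$ and $\rho(t)$ by*

$$w+\operatorname{artanh}(t^k\tanh w)=w^*,\qquad \rho(t)=\frac{(1-t)(1-t^{k-1}\tanh^2w)}{2(1+t^k\tanh^2w)}. \tag{5.16}$$

*If $D\to\infty$ and $r/D\to\rho(t)$, then every coordinate of $\theta^\infty$ tends to $w$.*

*Proof:* Use Equation 5.15 with $\theta_S^0=w$. On each block, the normalizing constant of $\nu_x$ is proportional to $1+x_St^k\tanh w$, and hence to $e^{(w^*-w)x_S}$. The blocks are thus independent, each with joint law proportional to

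$$e^{w(x_S+y_S)}\prod_{i\in S}(1+tx_iy_i).$$

This is symmetric in $x$ and $y$, so $v=0$. The signs $s_i=x_iy_i$ have law proportional to $(1+s_S\tanh^2w)\prod_{i\in S}(1+ts_i)$, which gives $\Pr(s_i=-1)=\rho(t)$. Hence $\delta=o(D)$.

Lemma 5.3, with $\rho_0<\min(\rho(t),1-t)$, gives $\|\theta^\infty-\theta^0\|_2=o(\sqrt D)$. All coordinates of $\theta^\infty$ are equal by symmetry and uniqueness, so each tends to $w$. $\square$

For $k\ge2$, we have $\rho(0)=1/2$ and $\rho(t)\to0$ as $t\to1$. Every $\rho\in(0,1/2)$ therefore corresponds to some $t\in(0,1)$, and then $w^*/2<w<w^*$. Thus no fixed fraction below $1/2$ removes the bias, even for a model made of independent pairs.

Expanding Equation 5.16 at $t=1$ gives

$$w=\frac{w^*}2+\frac{k\sinh(2w^*)}4\,\rho+O(\rho^2),$$

so the order $\rho$ in Theorem 5.1 cannot be improved.

Particular models can lose their bias earlier. For independent variables, where $k=1$, Equation 5.16 reduces to

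$$w=\frac12\operatorname{artanh}\Big(\frac{\tanh w^*}{1-\rho}\Big),\qquad 0<\rho\le\frac{1-\tanh^2w^*}{2}.$$

The right endpoint is the expected fraction of variables on which two independent samples differ. From that radius on, the limit is $w^*$, by Lemma 5.3 with $t=0$.

## 6 Conclusions and Future Work

We have classified the unbiased generalized estimators and determined what happens when a single Hamming ball is used instead. Small balls learn half of the energy, at every temperature and for all of the usual transfer functions. For contrastive estimation, radius $D/2$ is sufficient to remove the mean squared bias in high dimensions, and it is asymptotically necessary in the worst case. Such a ball contains at least half of all configurations, so enlarging it is an expensive remedy. Keeping it small and doubling the estimate costs nothing.

Several questions remain. At intermediate radii, our results cover only weak interactions and independent blocks. Can the limit be described for general low-temperature models? Does the coordinatewise bound in Theorem 5.1 hold on expander graphs? Finally, contrastive estimation is often used with hidden variables. Half of the marginal energy need not belong to such a model, and it would be useful to know which parameters are selected in its place.
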